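\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf A linear algebra proof of convergence for Toeplitz LMI
approximations of the set of stable polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ait Rami and Henrion represented a trigonometric polynomial of degree $n$ by a
Toeplitz matrix of size $m>n$, and showed that the smallest eigenvalue of the
matrix tends to the minimum of the polynomial. We prove this in a few lines,
with an explicit error bound, by viewing the matrix as a corner of a polynomial
in a permutation matrix of size $m+n$. The proof uses no Szeg\H{o} theorem, no
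integral and no Parseval identity. Convergence of the associated linear matrix
inequality (LMI) inner approximations of the set of Schur stable polynomials
follows at once.
\end{abstract}

\section{Introduction}

Schur stable polynomials of degree three or more form a nonconvex set, so
fixed-order controller design often works with convex subsets of it. One such
subset, proposed in \cite{hsk03}, comes from positivity of a trigonometric
polynomial and is the projection of an LMI set. Ait Rami and Henrion
\cite{arh} showed that it is also the limit of LMI sets which need no
additional variables. This rests on their main result \cite[Theorem 2.2]{arh}:
the smallest eigenvalue of the Toeplitz matrix $P_m$ representing a
trigonometric polynomial $p$ converges to the minimum of $p$.

The eigenvalue is at most the minimum by the very construction of $P_m$, so
the issue is to bound it from below. In \cite{arh} this is done by comparing
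$P_m$ in the Frobenius norm with the moment matrix of $p$, and applying
Szeg\H{o}'s eigenvalue distribution theorem to the latter. The simplest earlier
proof that we know is due to Bach and Rudi \cite[Appendix B]{br}, who study the
same matrix, in several variables, as a spectral relaxation. They write the
quadratic form of $P_m$ as an integral against an auxiliary polynomial, bound
the integral with Parseval's identity, and compare the auxiliary polynomial
with $p$. This gives the rate $O(m^{-1})$.

The purpose of this note is to remove the Fourier analysis as well. We
substitute a cyclic permutation matrix for the variable on the unit circle, and
find $P_m$ in the upper left corner of the result. The device is classical,
under the name of circulant embedding \cite{dms}, and it was used to locate
eigenvalues of Toeplitz matrices in \cite{ferreira}. See also \cite{gray,zw}
for comparisons of Toeplitz and circulant spectra. Our contribution is only the
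observation that this device suffices for the theorem of \cite{arh}. The saving
over \cite{arh} is that of a limit theorem. The argument of \cite{br} is
already short, and the saving over it lies in the tools more than in the
length, see Remark \ref{compare}. No result of these references is assumed
below.

\section{Trigonometric polynomials and circulant matrices}

Consider real numbers $p_k=p_{-k}$, $|k|\leq n$, and the trigonometric
polynomial
\[
p(\theta)=\sum_{k=-n}^n p_ke^{ik\theta}=p_0+2\sum_{k=1}^n p_k\cos k\theta .
\]
Fix $m>n$. The matrix studied in \cite{arh} is
\begin{equation}\label{pm}
P_m=[a_{l-j}]_{j,l=0}^{m-1},\qquad
a_k=\begin{cases}\frac{m}{m-|k|}\,p_k & \text{if } |k|\leq n,\\
0&\text{otherwise.}\end{cases}
\end{equation}
Its $k$-th diagonal has $m-|k|$ entries, which add up to $mp_k$ for
$|k|\leq n$. Hence the vector $v_m(z)=[1\ z\ \cdots\ z^{m-1}]^T$ satisfies
\begin{equation}\label{quad}
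v_m(e^{i\theta})^*P_m\,v_m(e^{i\theta})=m\,p(\theta),
\end{equation}
where the star is the conjugate transpose. Recall that the smallest eigenvalue
$\lambda_{\min}(A)$ of a real symmetric matrix $A$ is the minimum of the
Rayleigh quotient $x^*Ax/x^*x$ over nonzero complex vectors $x$.

Let $N=m+n$, and let $Z$ be the $N$-by-$N$ cyclic permutation matrix, with
ones in the positions $(j,l)$ such that $l\equiv j+1$ modulo $N$. Then $Z^N=I$
and $Z^T=Z^{-1}$, so that
\[
C_m=\sum_{k=-n}^n a_kZ^k
\]
is real symmetric. An instance is displayed in Section \ref{second}.

\begin{lemma}\label{corner}
The upper left $m$-by-$m$ block of $C_m$ is $P_m$.
\end{lemma}

\begin{proof}
Entry $(j,l)$ of $Z^k$ is one if $N$ divides $l-j-k$, and zero otherwise. For
$0\leq j,l<m$ and $|k|\leq n$ we have $|l-j-k|<N$, so only $k=l-j$ can
contribute.
\end{proof}

The theorem of Ait Rami and Henrion follows, in quantitative form.

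\begin{theorem}\label{main}
Let $\varepsilon_m=2\sum_{k=1}^n\frac{k}{m-k}|p_k|$. For every $m>n$,
\[
\min_\theta p(\theta)-\varepsilon_m\;\leq\;\lambda_{\min}(C_m)
\;\leq\;\lambda_{\min}(P_m)\;\leq\;\min_\theta p(\theta).
\]
In particular $\lim_{m\to+\infty}\lambda_{\min}(P_m)=\min_\theta p(\theta)$.
\end{theorem}

\begin{proof}
By (\ref{quad}), each value of $p$ is a Rayleigh quotient of $P_m$. By Lemma
\ref{corner}, each Rayleigh quotient of $P_m$ is one of $C_m$ (pad the vector
with zeros). This gives the last two inequalities.

Each eigenvalue of $C_m$ is $\sum_k a_kz^k$ for some eigenvalue $z$ of $Z$ (put
$Z$ in triangular form). Since $z^N=1$ we can write $z=e^{i\theta}$, and the
first inequality follows from
\begin{equation}\label{eig}
\sum_{k=-n}^n a_ke^{ik\theta}
=p(\theta)+2\sum_{k=1}^n\frac{k}{m-k}\,p_k\cos k\theta
\;\geq\;p(\theta)-\varepsilon_m .
\end{equation}
\end{proof}

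\begin{corollary}\label{threshold}
If $p$ is positive, then $C_m$ and $P_m$ are positive definite whenever
\[
m>n+\frac{2\sum_{k=1}^n k|p_k|}{\min_\theta p(\theta)}.
\]
\end{corollary}

\begin{proof}
For such $m$ we have
$\varepsilon_m\leq\frac{2}{m-n}\sum_{k=1}^n k|p_k|<\min_\theta p(\theta)$.
\end{proof}

\begin{remark}\label{compare}
The upper bound is obtained as in \cite{arh}, and estimate (\ref{eig}) plays
the same role as in \cite{br}. The difference is in the step between them.
Denote by $g(\theta)$ the left side of (\ref{eig}). In our notation, the step
in \cite{br} reads
\[
x^*P_mx=\frac{1}{2\pi}\int_0^{2\pi}g(\theta)\,|v_m(e^{i\theta})^*x|^2d\theta
\geq\frac{\min g}{2\pi}\int_0^{2\pi}|v_m(e^{i\theta})^*x|^2d\theta
=(\min g)\,x^*x .
\]
It needs the integral formula for Fourier coefficients and Parseval's identity.
Here they are replaced by inspection of indices and the relation $Z^N=I$. No
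eigenvector is computed, and no orthogonality relation, continuous or discrete,
is needed. The resulting bound is also sharper: $\lambda_{\min}(C_m)$ is a
value of $g$, hence at least $\min g$, and it can be strictly larger, see
Section \ref{second}.
\end{remark}

\section{LMI inner approximations of the stability domain}

For completeness we derive the consequences stated in \cite[Section 3]{arh}.
Identify $d\in\mathbb{R}^n$ with $d(z)=d_0+\cdots+d_{n-1}z^{n-1}+z^n$, and let
$\mathcal S$ be the set of stable $d$, those with all roots in the open unit
disk. Fix $c\in\mathcal S$ and put
\[
p^{c,d}(\theta)=c(e^{-i\theta})d(e^{i\theta})+c(e^{i\theta})d(e^{-i\theta}).
\]
This is a trigonometric polynomial of the above form, with coefficients affine
in $d$. Write $P^{c,d}_m$ and $C^{c,d}_m$ for its two matrices, and define
\[
\mathcal P^c=\{d:\min_\theta p^{c,d}(\theta)>0\},\quad
\mathcal P^c_m=\{d:P^{c,d}_m\succ0\},\quad
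\mathcal C^c_m=\{d:C^{c,d}_m\succ0\},
\]
where $\succ0$ stands for positive definiteness. On the unit circle
$\mathrm{Re}\,(d/c)=p^{c,d}/(2|c|^2)$, so $\mathcal P^c$ consists of the $d$
for which $d/c$ is strictly positive real. This is the set of \cite{hsk03},
and the $\mathcal P^c_m$ are the LMI sets of \cite{arh}.

\begin{lemma}\label{schur}
$\mathcal P^c\subset\mathcal S$.
\end{lemma}

\begin{proof}
We use the standard boundary crossing argument \cite{bck}. Let
$d\in\mathcal P^c$ and $f_t=(1-t)c+td$ for $0\leq t\leq1$. On the unit circle
\[
2\,\mathrm{Re}\,(\bar c f_t)=2(1-t)|c|^2+t\,p^{c,d}>0,
\]
so $f_t$ has no root there. As $f_t$ is monic of degree $n$, its roots depend
continuously on $t$. They are in the open unit disk at $t=0$, hence also at
$t=1$.
\end{proof}

\begin{theorem}\label{inner}
For every $m>n$ we have
$\mathcal C^c_m\subset\mathcal P^c_m\subset\mathcal P^c\subset\mathcal S$.
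\end{theorem}

\begin{proof}
Combine the last two inequalities of Theorem \ref{main} with Lemma \ref{schur}.
\end{proof}

\begin{theorem}\label{limit}
Every compact subset of $\mathcal P^c$ lies in $\mathcal C^c_m$ for all large
$m$. In particular
\[
\lim_{m\to+\infty}\mathcal C^c_m=\lim_{m\to+\infty}\mathcal P^c_m=\mathcal P^c .
\]
\end{theorem}

\begin{proof}
On a compact subset of $\mathcal P^c$, the coefficients of $p^{c,d}$ are
bounded and its minimum is bounded away from zero. The threshold of Corollary
\ref{threshold} is therefore bounded, which proves the first claim. With
Theorem \ref{inner}, a point of $\mathcal P^c$ then belongs to all but finitely
many sets of either sequence, and any other point belongs to none.
\end{proof}

Since $Zv_N(z)=zv_N(z)$ when $z^N=1$, the eigenvalues of $C_m$ are exactly the
values of the left side of (\ref{eig}) at $\theta=2\pi j/N$, $0\leq j\leq N/2$.
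So $\mathcal C^c_m$ is an open polytope given by $\lfloor N/2\rfloor+1$ affine
inequalities, and the LMI sets converge because polytopes inside them already
do. Polyhedral approximations of a similar kind, for nonnegative forms on the
sphere, are constructed in \cite{cv}.

\section{Examples}

\subsection{First-order polynomials}

With $c(z)=z$ we get $p^{c,d}(\theta)=2+2d_0\cos\theta$, whose minimum is
$2-2|d_0|$. Matrix $P^{c,d}_m$ is tridiagonal Toeplitz, with eigenvalues
$2+\frac{2m}{m-1}d_0\cos\frac{j\pi}{m+1}$ for $j=1,\ldots,m$. Thus
\[
\lambda_{\min}(P^{c,d}_m)=2-2\gamma_m|d_0|,\qquad
\gamma_m=\frac{m}{m-1}\cos\frac{\pi}{m+1}=1+\frac1m+O(m^{-2}).
\]
For $d_0\neq0$, the ratio of the true error $2(\gamma_m-1)|d_0|$ to
$\varepsilon_m=2|d_0|/(m-1)$ tends to one. Hence $\varepsilon_m$ cannot be
replaced by a smaller constant multiple of itself in Theorem \ref{main}.

Moreover $\gamma_2=1<\gamma_3$, so $\mathcal P^c_3$ is strictly smaller than
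$\mathcal P^c_2$. The convergence in Theorem \ref{limit} need not be monotone.

\subsection{Second-order polynomials}\label{second}

With $c(z)=z^2$ and $m=4$ we get $a_0=2$, $a_1=\frac43d_1$, $a_2=2d_0$ and
\[
C^{c,d}_4=\left[\begin{array}{cccc|cc}
a_0&a_1&a_2&0&a_2&a_1\\
a_1&a_0&a_1&a_2&0&a_2\\
a_2&a_1&a_0&a_1&a_2&0\\
0&a_2&a_1&a_0&a_1&a_2\\ \hline
a_2&0&a_2&a_1&a_0&a_1\\
a_1&a_2&0&a_2&a_1&a_0
\end{array}\right],
\]
with $P^{c,d}_4$ as upper left block. The eigenvalues of $C^{c,d}_4$ are
$2+4d_0\pm\frac83d_1$ and, twice each, $2-2d_0\pm\frac43d_1$. So
$\mathcal C^c_4$ is the open quadrilateral in the $(d_0,d_1)$ plane with
vertices $(-\frac12,0)$, $(1,0)$ and $(\frac14,\pm\frac98)$.

When $d_1=0$ and $d_0>0$, the lower bound $\lambda_{\min}(C^{c,d}_4)=2-2d_0$
equals the minimum of $p^{c,d}$. The integral argument of Remark \ref{compare}
gives only $\min g=2-4d_0$.

\section{Concluding Remarks}

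The convergence theorem of \cite{arh} comes down to two facts: $P_m$ is a
corner of $C_m$, and each eigenvalue of $C_m$ is within $\varepsilon_m$ of a
value of $p$.

The same proof covers the matrix polynomials mentioned at the end of
\cite{arh}. Let the $p_k=p_{-k}^*$ be square matrices, read (\ref{pm})
blockwise, and set $C_m=\sum_kZ^k\otimes a_k$, which is Hermitian. Lemma
\ref{corner} is unchanged. The vectors $v_m(e^{i\theta})\otimes u$ show that
each Rayleigh quotient of $p(\theta)$ is one of $P_m$. Putting $Z$ in
triangular form makes $C_m$ block triangular, with Hermitian diagonal blocks
$\sum_ka_ke^{ik\theta}$. Therefore, with the spectral norm,
\[
0\leq\min_\theta\lambda_{\min}(p(\theta))-\lambda_{\min}(P_m)
\leq2\sum_{k=1}^n\frac{k}{m-k}\|p_k\| .
\]

\end{document}
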